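\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sym}{\mathbb S}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\Ho}{\mathsf H}
\newcommand{\Nul}{\mathcal N}
\newcommand{\Ran}{\mathcal R}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{Moving Projected Hessians: An Exact Duality for Eigenvalues
under Any Number of Quadratic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
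\maketitle

\begin{abstract}
Finsler's theorem, in the quantitative form given by Wang and Xia, expresses a
linearly constrained eigenvalue as a supremum of unconstrained eigenvalues.
With two or more quadratic constraints, the corresponding formula can have a
gap. We close this gap for real symmetric matrices and any number $d$ of
homogeneous quadratic equations or inequalities, with no convexity assumption
or constraint qualification. The dual variables are multipliers and a penalty
$A\T A$ that move over a closed manifold, subject to a parity condition that
does not involve the data. For $d\ge2$, a manifold of dimension $2d-3$ and
penalties of rank at most $d-1$ suffice, whatever the order of the matrices.
The rank is optimal for every $d\ge2$, and the dimension is optimal for
$d=2,3,5,9$. If the rank bound is dropped, the dual variables can be taken to
be polynomials on a fixed sphere of dimension $d^2+d$. The dual problem is
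nonconvex, and its supremum need not be attained. On the primal side,
restriction to a trial subspace raises the constrained eigenvalue by at most
the sum of the Ritz errors, each maximized over the multipliers, of the $d$
lowest eigenvalues of the Lagrangian matrix. The $d-1$ lowest eigenvalues do
not suffice.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many problems in optimization and control reduce to minimizing a Rayleigh
quotient under a few quadratic side conditions. Let
$H,B_1,\dots,B_d\in\Sym^n$ and $0\le e\le d$, and consider
\begin{equation}\label{eq:problem}
\lambda_*=\min\bigl\{x\T Hx:\ \|x\|=1,\quad x\T B_ix=0\ (i\le e),\quad
x\T B_ix\le0\ (i>e)\bigr\},
\end{equation}
with $\lambda_*=+\infty$ if there is no feasible point. The Lagrangian matrix
is
\[
F(y):=H+y_1B_1+\dots+y_dB_d,\qquad y\in Y:=\R^e\times\R_+^{d-e}.
\]
Linear constraints $Ax=0$ correspond to $d=e=1$ and $B_1=A\T A$. For this case
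Wang and Xia gave the following quantitative form of Finsler's
theorem~\cite{Finsler}.

\begin{theorem}[Projected Hessian Quantification Theorem, Wang--Xia,
2026~\cite{WangXia}]\label{thm:WX}
Let $A\in\R^{m\times n}$ have rank $m<n$, and let the columns of $Z$ be an
orthonormal basis of $\Nul(A)$. Then
\[
\lambda_{\min}(Z\T HZ)=\sup_{\rho\in\R}\lambda_{\min}(H+\rho A\T A).
\]
\end{theorem}

The identity $\lambda_*=\sup_{y\in Y}\lambda_{\min}(F(y))$ holds for any
single quadratic constraint, and it can fail for two. For example, minimize
$x_3^2$ on the unit sphere of $\R^3$ subject to $x_1^2-x_2^2=0$ and
$2x_1x_2=0$. Then $\lambda_*=1$, while $\lambda_{\min}(F(y))=-\|y\|\le0$.

In this example the gap is closed by a penalty of the kind used in
Theorem~\ref{thm:WX}, provided that the penalty is allowed to move. Put
$y(\theta)=(\cos2\theta,\sin2\theta)$ and
$a(\theta)=\sqrt2\,(-\sin\theta,\cos\theta,0)\T$. Then
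\[
F(y(\theta))+a(\theta)a(\theta)\T=I\quad(0\le\theta\le\pi),
\qquad a(\pi)=-a(0).
\]
Every $x$ satisfies $a(\theta)\T x=0$ for some $\theta$, so this identity
proves $\lambda_*\ge1$. We show that every strict lower bound on $\lambda_*$,
for every $d$, has a proof of this kind in which the rank of the penalty and
the number of parameters depend only on $d$.

Several lines of research are related to this question. The first identifies
cases with no Lagrangian gap. It includes the S-lemma and Yuan's
lemma~\cite{PolikTerlaky,Yuan}, their extensions to more forms under
definiteness or rank hypotheses~\cite{Polyak,Haeser,SongXia,HoangNguyen}, and
the criterion of Ai and Zhang~\cite{AiZhang} for the Celis--Dennis--Tapia
(CDT) problem. Without such hypotheses, the gap can be closed in the limit by
Lasserre's hierarchy~\cite{Lasserre}, whose multipliers are polynomials in all
$n$ variables. For fixed $d$ there are also polynomial-time algorithms based
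on real algebraic geometry~\cite{Barvinok,Bienstock}.

The closest work concerns the inertia of $F(y)$. Chen and
Yuan~\cite{ChenYuan} showed that three forms with nonnegative maximum have a
convex combination with at most one negative eigenvalue. Arutyunov's
second-order conditions~\cite{Arutyunov} provide a multiplier of bounded index
separately for each direction. Agrachev~\cite{Agrachev} and Agrachev and
Lerario~\cite{AgrachevLerario} compute the homology of a set defined by
quadratic inequalities through a spectral sequence built from the inertia. We
use their correspondence between multipliers and vectors, and
Lemma~\ref{lem:cycle} is an application of their method. The additional step
here turns this homological information into a family of matrix inequalities
whose dimension is independent of $n$.

On the computational side, spans of eigenvectors sampled at several parameter
values are used for parametric eigenvalue problems and for eigenvalue
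optimization~\cite{SirkovicKressner,Kangal}. Extreme eigenvectors also
determine the convex numerical range of a matrix~\cite{Johnson}. These results
control eigenvalue functions or convex sets. They do not bound the error in
$\lambda_*$ when there is a duality gap.

The paper makes the following contributions.
\begin{itemize}
\item We prove an exact max--min formula for $\lambda_*$ in terms of projected
Hessians, or equivalently of full-space penalized eigenvalues
(Theorem~\ref{thm:main}). For $d\ge2$ it uses $2d-3$ parameters and at most
$d-1$ independent linear constraints at a time. For $d=1$ it reduces to the
classical formula. It also gives an exact dual for every quadratically
constrained quadratic program that has an ellipsoidal constraint, including
the CDT problem.

\item We show that the rank $d-1$ cannot be lowered for any $d\ge2$, and that
the dimension $2d-3$ cannot be lowered for $d=2,3,5,9$
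(Proposition~\ref{prop:sharp}).

\item Without the rank bound, we show that the dual variables may be taken to
be polynomials on the sphere of dimension $d^2+d$. The parity condition then
becomes a linear condition (Theorem~\ref{thm:sphere}).

\item We prove a Rayleigh--Ritz error bound for $\lambda_*$ that involves only
the $d$ lowest eigenvalues of the matrices $F(y)$ and needs neither strong
duality nor a spectral gap (Theorem~\ref{thm:ritz}). The number $d$ is
optimal.
\end{itemize}

Section~\ref{sec:main} proves the duality theorem and its first consequences.
Section~\ref{sec:sharp} treats sharpness and polynomial certificates.
Section~\ref{sec:ritz} contains the Rayleigh--Ritz bound, and
Section~\ref{sec:conclusion} lists what remains open.

All matrices are real, and $\Sym^n$ is the set of symmetric matrices of order
$n$. Eigenvalues are ordered as $\lambda_1\le\lambda_2\le\cdots$, and
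$\lambda_j:=+\infty$ when $j$ exceeds the order. For $S\in\Sym^n$, the matrix
$S_+$ is obtained by replacing the negative eigenvalues by zero. If the
columns of $Z$ are an orthonormal basis of a subspace $V$, we write
$S|_V:=Z\T SZ$. Null spaces and ranges are $\Nul(\cdot)$ and $\Ran(\cdot)$,
and norms are Euclidean or spectral. The unit sphere of $\R^{m+1}$ is $S^m$,
and $\PP^m$ is the space of its lines $[x]$. A quadratic form is evaluated at
$[x]$ by using a unit representative.

\section{The exact duality theorem and its proof}\label{sec:main}

From now on $d\ge1$, and $Y\subseteq\R^d$ is any closed convex set with
nonempty interior $Y^\circ$. For a nonzero subspace $V\subseteq\R^n$, define
\begin{equation}\label{eq:value}
\lambda_*(V):=\min_{x\in V,\ \|x\|=1}\ \sup_{y\in Y}\ x\T F(y)x,
\qquad \lambda_*:=\lambda_*(\R^n).
\end{equation}
The minimum exists in $(-\infty,+\infty]$ by lower semicontinuity. The choice
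$Y=\R^e\times\R_+^{d-e}$ gives \eqref{eq:problem}. The choice
$Y=[-\rho,\rho]^d$ gives the penalty function
$x\T Hx+\rho\sum_i|x\T B_ix|$, and a simplex gives the maximum of $d+1$
quadratic forms.

\begin{definition}[Sweep]\label{def:sweep}
Let $M$ be a compact smooth $r$-dimensional manifold without boundary. A
continuous map $A:M\to\R^{(r+1)\times n}$ is a \emph{sweep of dimension $r$}
if there is a continuous map $\ell:M\to\PP^r$ of odd degree such that
\[
\Ran(A(s))\perp\ell(s)\qquad\text{for all }s\in M.
\]
\end{definition}

Degrees are taken modulo two, and $M$ need not be connected or orientable. A
smooth map has odd degree when a regular value has an odd number of preimages.
The definition does not involve $H$ or the $B_i$. A sweep of dimension zero is
identically zero.

\begin{theorem}[Exact Duality Theorem]\label{thm:main}
Let $H,B_1,\dots,B_d\in\Sym^n$ and let $r\ge\max\{2d-3,0\}$ be an integer.
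Then
\begin{equation}\label{eq:main}
\lambda_*
=\sup_{A,\,y}\ \inf_{s\in M}\lambda_1\bigl(F(y(s))|_{\Nul(A(s))}\bigr)
=\sup_{A,\,y}\ \min_{s\in M}\lambda_1\bigl(F(y(s))+A(s)\T A(s)\bigr),
\end{equation}
where $A$ ranges over the sweeps of dimension $r$, $M$ is the domain of $A$,
and $y:M\to Y$ is continuous. More precisely, for any real numbers
$c<c'<\lambda_*$ there is such a pair, with $y(M)\subseteq Y^\circ$, that
satisfies at every point of $M$
\begin{equation}\label{eq:certificate}
F(y)+A\T A\succ cI,\qquad \rank A\le d-1,\qquad
A\T A\preceq\bigl(c'I-F(y)\bigr)_+ .
\end{equation}
\end{theorem}

For $d=1$ and $r=0$, formula \eqref{eq:main} reads
$\lambda_*=\sup_y\lambda_1(F(y))$, which contains Theorem~\ref{thm:WX}. For
$r=n-1$ the formula would be trivial, since each line of $\R^n$ could be given
its own multiplier. The content of the theorem is that $r$ does not grow with
$n$. The last inequality in \eqref{eq:certificate} shows that the penalty acts
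only on the eigenvectors of $F(y)$ with eigenvalues below $c'$, and that it is
no larger than what is needed to raise those eigenvalues to $c'$.

\subsection{Preliminaries and weak duality}

Homology $\Ho_*$ and cohomology have coefficients in $\Z_2$ unless stated
otherwise, and $\Ho_c^*$ is sheaf cohomology with compact supports. We use
four standard facts. For the first three, see~\cite{Iversen}; the fourth is
Thom's theorem~\cite{Thom}.
\begin{itemize}
\item[(T1)] If $X$ is a $q$-dimensional manifold without boundary and
$Z\subseteq X$ is closed, then
$\Ho_j(X,X\setminus Z)\cong\Ho_c^{q-j}(Z)$. This holds over $\Z$ if $X$ is
oriented. The isomorphisms $\Ho_j(X)\cong\Ho_c^{q-j}(X)$ turn inclusions of
open sets into extension by zero.
\item[(T2)] If $Z$ is closed in a locally compact Hausdorff space $X$, there
is a long exact sequence
$\cdots\to\Ho^k_c(X\setminus Z)\to\Ho_c^k(X)\to\Ho^k_c(Z)\to\cdots$.
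\item[(T3)] Let $X\to\Omega$ be a continuous map of locally compact Hausdorff
spaces whose fibers have $\Ho_c^k=0$ for all $k<d$. Then a class in
$\Ho^d_c(X)$ that restricts to zero on every fiber is zero. This follows from
the Leray spectral sequence with compact supports.
\item[(T4)] Every homology class of a manifold is the image of the fundamental
class of a closed smooth manifold under a continuous map.
\end{itemize}

Let $w$ generate the ring $\Ho^*(\PP^r)=\Z_2[w]/(w^{r+1})$. Let $Q$ be the
vector bundle of rank $r$ over $\PP^r$ whose fiber at a line is its orthogonal
complement. Its total Stiefel--Whitney class is $(1+w)^{-1}$, so
$w_j(Q)=w^j$; see~\cite{MilnorStasheff}.

\begin{lemma}[Weak Duality]\label{lem:weak}
The null spaces of a sweep cover $\R^n$. Consequently, for every sweep $A$ and
every continuous $y:M\to Y$,
\[
\min_{s}\lambda_1\bigl(F(y(s))+A(s)\T A(s)\bigr)
\le\inf_s\lambda_1\bigl(F(y(s))|_{\Nul(A(s))}\bigr)\le\lambda_*.
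\]
\end{lemma}

\begin{proof}
For fixed $x$, the map $s\mapsto A(s)x$ is a section of $\ell^*Q$. The top
Stiefel--Whitney class of this bundle is $\ell^*w^r$, which is nonzero because
$\ell$ has odd degree. Hence the section vanishes somewhere. If $x$ is a
minimizer for $\lambda_*$ in \eqref{eq:value} and $A(s)x=0$, then
$\lambda_1(F(y(s))|_{\Nul(A(s))})\le x\T F(y(s))x\le\lambda_*$. The first
inequality follows by restricting the Rayleigh quotient to $\Nul(A(s))$.
\end{proof}

\begin{lemma}[Sublevel Sets of a Rayleigh Quotient]\label{lem:sublevel}
Let $S\in\Sym^m$, $t\in\R$, $k\ge0$, and
$L:=\{[x]\in\PP^{m-1}:x\T Sx\le t\}$.
\begin{itemize}
\item[\textup{(i)}] The map $\Ho_k(L)\to\Ho_k(\PP^{m-1})$ is injective. The
group $\Ho_k(L)$ is $\Z_2$ if $\lambda_{k+1}(S)\le t$, and is zero otherwise.
\item[\textup{(ii)}] The map
$\Ho_c^k(\PP^{m-1}\setminus L)\to\Ho^k(\PP^{m-1})$ is injective. Its domain is
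zero if $\lambda_{k+1}(S)\le t$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $x=x_-+x_+$, where $x_-$ is the component in the span $V_-$ of the
eigenvectors with eigenvalues at most $t$. On $L$ we have $x_-\ne0$, and
shrinking $x_+$ does not increase $x\T(S-tI)x$. Thus $L$ deformation retracts
onto the projective space of $V_-$, which proves (i). The restriction
$\Ho^*(\PP^{m-1})\to\Ho^*(L)$ is therefore surjective, and it is bijective in
degrees below $\dim V_-$. Now (ii) follows from (T2).
\end{proof}

The next lemma constructs a continuous penalty with a fixed number of columns,
although the number of eigenvalues to be raised changes with $y$.

\begin{lemma}[Continuous Low-Rank Penalties]\label{lem:factor}
Let $c<c'$, $k\ge0$, and $R\ge\max\{d+k-1,1\}$. Put
\[
C:=\{y\in\R^d:\lambda_{k+1}(F(y))>c'\},\qquad \Pi(y):=(c'I-F(y))_+ .
\]
There is a finite set $\Xi$, which is empty if $R\ge d+k$, with the following
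property. On every compact set $K\subseteq C\setminus\Xi$ there is a
continuous map $U:K\to\R^{n\times R}$ such that
\[
U(y)U(y)\T\preceq\Pi(y),\qquad F(y)+U(y)U(y)\T\succ cI .
\]
\end{lemma}

\begin{proof}
On $C$ the rank of $\Pi$ is at most $k$. Hence the semialgebraic set of pairs
$(y,v)$ with $y\in C$, $v\in\Ran(\Pi(y))$, and $\|v\|=1$ has dimension at most
$d+k-1$. The set of triples $(y,v,G)$ with $G\in\R^{n\times R}$ and $G\T v=0$
therefore has dimension at most
\[
(d+k-1)+(nR-R)\le nR .
\]
By semialgebraic triviality~\cite{BCR}, some $G$ occurs in only finitely many
triples. If $R\ge d+k$, the dimension is less than $nR$, and some $G$ occurs
in none. Fix such a $G$, and let $\Xi$ consist of the points $y$ in its
triples.

For $y\in C\setminus\Xi$, the map $G\T$ is injective on $\Ran(\Pi)$. Thus
$\Gamma:=\Pi GG\T\Pi$ has the same null space and range as $\Pi$. For
$\tau>0$ the matrix $U_\tau:=\Pi^{1/2}(\Gamma+\tau I)^{-1/2}\Pi G$ is
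continuous in $y$, and
\[
U_\tau U_\tau\T=\Pi^{1/2}\,\Gamma(\Gamma+\tau I)^{-1}\,\Pi^{1/2}
\]
increases to $\Pi$ as $\tau\downarrow0$. By Dini's theorem, applied to the
trace of the difference, the convergence is uniform on $K$. Since
$F+\Pi\succeq c'I$, we may take $U=U_\tau$ with $\tau$ small.
\end{proof}

\subsection{Multipliers of small index}

Suppose that every vector has a multiplier at which its quadratic form is
positive. The next lemma selects such multipliers, as a multivalued map of odd
degree, so that at most $d-1$ eigenvalues are nonpositive.

\begin{lemma}[Cycle of Small Index]\label{lem:cycle}
Let $\Theta:\R^d\to\Sym^m$ be affine and let $\Xi\subset\R^d$ be finite.
Suppose that for each $x\ne0$ there is $y\in Y^\circ$ with
$x\T\Theta(y)x>0$. Then there are a closed smooth manifold $N$ of dimension
$m-1$ and a continuous map
$(y,[x]):N\to(Y^\circ\setminus\Xi)\times\PP^{m-1}$ such that $[x]$ has odd
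degree and, at every point of $N$,
\[
x\T\Theta(y)x>0,\qquad \lambda_d(\Theta(y))>0 .
\]
\end{lemma}

\begin{proof}
Following~\cite{AgrachevLerario}, consider the open set
\[
\mathcal P:=\{(y,[x])\in Y^\circ\times\PP^{m-1}:x\T\Theta(y)x>0\},
\]
and write $\mathcal P_\Omega$ for its part over a set
$\Omega\subseteq Y^\circ$. For each $[x]$ the admissible $y$ form a nonempty
convex set. A partition of unity therefore gives a continuous map
$\PP^{m-1}\to Y^\circ$ whose graph lies in $\mathcal P$. The graph defines a
class in $\Ho_{m-1}(\mathcal P)$ that projects to the fundamental class of
$\PP^{m-1}$. Since $\dim\mathcal P=d+m-1$, this class corresponds under (T1)
to a class $\alpha\in\Ho_c^d(\mathcal P)$.

We first show that $\alpha$ vanishes on every fiber $\mathcal P_{\{y\}}$. The
set $Y^\circ$ is homeomorphic to $\R^d$, so the K\"unneth formula gives
\[
\Ho^d_c(Y^\circ\times\PP^{m-1})=\Ho_c^d(Y^\circ)\otimes\Ho^0(\PP^{m-1}).
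\]
The extension of $\alpha$ by zero is thus pulled back from $Y^\circ$. As
$d\ge1$, it restricts to zero on $\{y\}\times\PP^{m-1}$. Extension by zero
commutes with restriction to the fiber, and on the fiber it is injective by
Lemma~\ref{lem:sublevel}(ii). Hence $\alpha$ vanishes on
$\mathcal P_{\{y\}}$.

Let $\Omega_0:=\{y\in Y^\circ:\lambda_d(\Theta(y))\le0\}$. For $y\in\Omega_0$
and $k<d$, Lemma~\ref{lem:sublevel}(ii) gives
$\Ho^k_c(\mathcal P_{\{y\}})=0$. By (T3), $\alpha$ vanishes on
$\mathcal P_{\Omega_0}$. The set $\Omega:=\Omega_0\cup(\Xi\cap Y^\circ)$ is
closed in $Y^\circ$ and differs from $\Omega_0$ by finitely many isolated
points. So $\alpha$ vanishes on $\mathcal P_\Omega$ as well.

By (T2), $\alpha$ is the extension by zero of a class on
$\mathcal P\setminus\mathcal P_\Omega$. By (T1), the class of the graph
therefore comes from a class in
$\Ho_{m-1}(\mathcal P\setminus\mathcal P_\Omega)$. Represent the latter by a
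manifold $N$, using (T4). Its image in $\PP^{m-1}$ is the fundamental class,
which means that $[x]$ has odd degree.
\end{proof}

\subsection{Proof via Schur complement}

The dimension of the manifold in Lemma~\ref{lem:cycle} grows with the order of
the matrices. A Schur complement removes this dependence. Given $U$ as in
Lemma~\ref{lem:factor}, put
\begin{equation}\label{eq:JS}
J:=F-cI+UU\T\succ0,\qquad S:=I_R-U\T J^{-1}U,
\end{equation}
where all matrices depend on $y$. Define
$T(y):(x,v)\mapsto(z,u)$ on $\R^n\times\R^R$ by
\[
u:=v-U\T x,\qquad z:=x+J^{-1}Uu .
\]
This is a product of two block triangular maps with identity diagonal blocks.
Scaling their off-diagonal blocks deforms $T(y)$ to the identity through
invertible maps. Direct expansion gives
\begin{equation}\label{eq:congruence}
x\T(F-cI)x+\|v\|^2=x\T Jx+2x\T Uu+\|u\|^2=z\T Jz+u\T Su .
\end{equation}
If $u$ is a unit vector with $u\T Su>0$, then $(Uu)\T J^{-1}(Uu)<1$, and hence
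$J-Uuu\T U\T\succ0$. In other words,
\begin{equation}\label{eq:schur}
\|u\|=1,\quad u\T Su>0\quad\Longrightarrow\quad
F+A\T A\succ cI\ \text{ for }A:=(I_R-uu\T)U\T .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:weak}, it suffices to construct a pair satisfying
\eqref{eq:certificate}. Let $R:=r+1$ and $k:=d-1$. Then
$R\ge\max\{d+k-1,1\}$, so Lemma~\ref{lem:factor} provides a finite set $\Xi$.

Put $\Theta(y):=\diag(F(y)-c'I,\,I_R)$. The supremum in \eqref{eq:value} is
unchanged when $Y$ is replaced by $Y^\circ$, and $c'<\lambda_*$. Hence
$\Theta$ satisfies the hypothesis of Lemma~\ref{lem:cycle}. We obtain a closed
manifold $N$ of dimension $n+r$, a map $y:N\to Y^\circ\setminus\Xi$, and a map
$[x:v]:N\to\PP^{n+r}$ of odd degree, such that
\[
x\T(F(y)-c'I)x+\|v\|^2>0,\qquad \lambda_d(F(y))>c' .
\]
Lemma~\ref{lem:factor} now gives $U$ on the compact set $K:=y(N)$.

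Let $g:=[z:u]:N\to\PP^{n+r}$, where $(z,u)=T(y)(x,v)$. This map is homotopic
to $[x:v]$, so it has odd degree. By \eqref{eq:congruence} and $c<c'$,
\begin{equation}\label{eq:positive}
z\T J(y)z+u\T S(y)u>0\qquad\text{on }N.
\end{equation}
Keep $y$ fixed, and replace $g$ by a nearby smooth map that is transverse to
the submanifold $\{z=0\}=\PP^r$. Since $N$ is compact, both the degree and
\eqref{eq:positive} are preserved.

The set $M:=g^{-1}(\PP^r)$ is a closed manifold of dimension $r$. Let
$\ell:M\to\PP^r$ be the restriction of $g$. By transversality, a regular value
of $\ell$ is a regular value of $g$, and it has the same preimages under both
maps. Hence $\ell$ has odd degree.

For $s\in M$, let $u$ be a unit vector in $\ell(s)$ and define
\[
A(s):=(I_R-uu\T)\,U(y(s))\T .
\]
This does not depend on the sign of $u$, and its range is orthogonal to
$\ell(s)$. Thus $A$ is a sweep. On $M$ we have $z=0$, so \eqref{eq:positive}
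and \eqref{eq:schur} give $F(y)+A\T A\succ cI$. Finally,
\[
A\T A\preceq UU\T\preceq(c'I-F(y))_+,
\]
and the last matrix has rank at most $d-1$ because $\lambda_d(F(y))>c'$.
\end{proof}

\begin{remark}
The last supremum in \eqref{eq:main} need not be attained. Suppose that it is,
and let $x_*$ be a minimizer for $\lambda_*$. Choose $s$ with $A(s)x_*=0$. The
positive semidefinite form $F(y(s))+A(s)\T A(s)-\lambda_*I$ is nonpositive at
$x_*$, so $F(y(s))x_*=\lambda_*x_*$. For linear constraints this says
$Hx_*=\lambda_*x_*$, which is the finite-attainability condition
of~\cite{WangXia} and can fail.
\end{remark}

\subsection{Two constraints, stacked linear constraints, and quadratic programs}

For two constraints the dual can be written as a finite cycle of matrix
inequalities, with no topology in the statement.

\begin{corollary}[Two Quadratic Constraints]\label{cor:two}
If $d=2$, then
\[
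\lambda_*=\sup\ \min_{0\le k<m}\lambda_1\Bigl(F(y_k)+\tfrac12\bigl(
a_ka_{k+1}\T+a_{k+1}a_k\T\bigr)\Bigr),
\]
where the supremum is over $m\ge1$, $y_0,\dots,y_{m-1}\in Y$, and
$a_0,\dots,a_m\in\R^n$ with $a_m=-a_0$.
\end{corollary}

\begin{proof}
For any $x$, the condition $a_m=-a_0$ forces
$(a_k\T x)(a_{k+1}\T x)\le0$ for some $k$. Hence the supremum is at most
$\lambda_*$.

Conversely, let $c<\lambda_*$ and take a pair satisfying
\eqref{eq:certificate} with $r=1$. Some component of $M$ is a circle on which
$\ell$ has odd degree. Parametrize it by $s\in[0,1]$, and choose a continuous
unit vector $\nu(s)\perp\ell(s)$ in $\R^2$. Odd degree gives
$\nu(1)=-\nu(0)$. The vector $a(s):=A(s)\T\nu(s)$ satisfies $A\T A=aa\T$ and
$a(1)=-a(0)$. Put $y_k=y(k/m)$ and $a_k=a(k/m)$. By uniform continuity, the
minimum over $k$ exceeds $c$ when $m$ is large.
\end{proof}

Any number of linear constraints can be added without increasing $r$.

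\begin{corollary}[Stacked Linear Constraints]
Let $A_0\in\R^{m\times n}$ have rank $m<n$. With $r$, $A$, and $y$ as in
\eqref{eq:main},
\[
\lambda_*(\Nul(A_0))=\sup_{\rho\ge0}\ \sup_{A,\,y}\ \min_{s\in M}
\lambda_1\bigl(F(y(s))+A(s)\T A(s)+\rho A_0\T A_0\bigr).
\]
\end{corollary}

\begin{proof}
The proof of Lemma~\ref{lem:weak} gives the inequality $\ge$. Let
$c<\lambda_*(\Nul(A_0))$, and let the columns of $Z$ be an orthonormal basis
of $\Nul(A_0)$. Apply Theorem~\ref{thm:main} to $Z\T F(y)Z$ and multiply the
resulting sweep by $Z\T$ on the right. By Theorem~\ref{thm:WX}, for each $s$
there is $\rho$ with $F(y(s))+A(s)\T A(s)+\rho A_0\T A_0\succ cI$. The set of
$s$ for which a given $\rho$ works is open and increases with $\rho$. By
compactness, one $\rho$ works on all of $M$.
\end{proof}

Homogenization gives an S-lemma with $d$ constraints. For $i=0,\dots,d$ and
$z\in\R^n$, let
\[
q_i(z):=\begin{bmatrix}1\\z\end{bmatrix}\T G_i\begin{bmatrix}1\\z\end{bmatrix},
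\qquad G_i\in\Sym^{n+1},
\]
and let $\bar G_i\in\Sym^n$ be the trailing block of $G_i$. Put
$G_*:=\diag(1,0,\dots,0)$.

\begin{corollary}[Quadratically Constrained Quadratic Programs]\label{cor:qcqp}
Let
\[
v_*:=\inf\{q_0(z):q_i(z)=0\ (1\le i\le e),\ q_i(z)\le0\ (e<i\le d)\}.
\]
Assume that $z\T\bar G_0z>0$ for every $z\ne0$ with $z\T\bar G_iz=0$
$(1\le i\le e)$ and $z\T\bar G_iz\le0$ $(e<i\le d)$. This holds in particular
if $\bar G_i\succ0$ for some $i$. Then $v_*$ is the supremum of the numbers
$\gamma$ for which there are a sweep $A$ of dimension $\max\{2d-3,0\}$, with
$n+1$ columns and rank at most $d-1$, and a continuous
$y:M\to\R^e\times\R_+^{d-e}$ such that
\[
G_0-\gamma G_*+\sum_{i=1}^dy_i(s)G_i+A(s)\T A(s)\succeq0
\qquad\text{for all }s\in M.
\]
\end{corollary}

\begin{proof}
Given such a certificate and a feasible $z$, evaluate it at $(1,z)$ for a
parameter $s$ at which $A(s)$ annihilates this vector. This gives
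$q_0(z)\ge\gamma$.

Conversely, let $\gamma<v_*$, and consider \eqref{eq:problem} with
$H=G_0-\gamma G_*$ and $B_i=G_i$. Let $x$ be feasible. If its first entry is
nonzero, then $x\T Hx>0$ because $\gamma<v_*$. Otherwise $x\T Hx>0$ by the
assumption. Thus $\lambda_*>0$, and \eqref{eq:certificate} applies with $c=0$.
\end{proof}

The CDT problem minimizes a quadratic over the intersection of two ellipsoids.
By Corollary~\ref{cor:qcqp}, its duality gap is closed by loops of penalties
of rank at most one.

\section{Sharpness and polynomial certificates}\label{sec:sharp}

We now examine the two size bounds in Theorem~\ref{thm:main}, and then remove
the need to vary the manifold $M$.

\subsection{Sharpness of the rank and the dimension}

The examples come from quadratic maps $b(x)=(x\T B_ix)_{i=1}^d$ with
$\|b(x)\|=\|x\|^2$. Given such a map, write $B(y):=\sum_iy_iB_i$ and take
\begin{equation}\label{eq:example}
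F(y):=\diag(B(y),1),\qquad Y:=\R^d .
\end{equation}
Only the last coordinate axis is feasible, so $\lambda_*=1$.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $d\ge2$.
\begin{itemize}
\item[\textup{(i)}] There is a problem with $d$ equality constraints and
$\lambda_*=1$ with the following property. If a family of pairs $(y,A)$
satisfies $F(y)+A\T A\succ0$ and its null spaces cover the whole space, then
some member has $\rank A\ge d-1$. In particular, sweeps of dimension less than
$d-1$ give no positive lower bound.
\item[\textup{(ii)}] If $d\in\{2,3,5,9\}$, there is a problem with $d$
equality constraints and $\lambda_*=1$ for which no sweep of dimension less
than $2d-3$, with continuous $y$, satisfies $F(y)+A\T A\succ0$ on $M$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) On $\R\times\R^{d-1}$ take $b(x_1,x')=(x_1^2-\|x'\|^2,\,2x_1x')$. With
$y=(y_1,y')$,
\begin{equation}\label{eq:arrow}
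B(y)=\begin{bmatrix}y_1&(y')\T\\y'&-y_1I_{d-1}\end{bmatrix}.
\end{equation}
Some member of the family annihilates the first coordinate vector. For that
member, positivity gives $y_1>0$. Then $F(y)$ is negative definite on the
$x'$-space, so $A$ is injective there and $\rank A\ge d-1$. A sweep of
dimension $r$ has rank at most $r$, which gives the last assertion.

(ii) Identify $\R^{d-1}$ with the real numbers, complex numbers, quaternions,
or octonions, and take the Hopf map
$b(x_1,x_2)=(\|x_1\|^2-\|x_2\|^2,\,2x_1x_2)$ on $\R^{2d-2}$. Here $B(y)$ has
diagonal blocks $\pm y_1I$, and its off-diagonal block is $\|y'\|$ times an
orthogonal matrix. Hence $B(y)^2=\|y\|^2I$ and $B(y)$ has trace zero.

Suppose that a sweep of dimension $r\le2d-4$ satisfies $F(y)+A\T A\succ0$.
Since $\rank A<2d-2$, the map $y$ does not vanish. The negative eigenspaces of
$B(y(s))$ thus form a bundle $E$ of rank $d-1$ over $M$. It is pulled back
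from $S^{d-1}$ by $y/\|y\|$, so $w_i(E)=0$ for $0<i<d-1$.

The sweep is injective on $E$. Hence $r\ge d-1$ and
$\ell^*Q\cong E\oplus E'$, where $E'$ has rank $r-d+1$. Put $j:=r-d+2$, so
that $1\le j\le d-2$. The Whitney product formula gives
\[
\ell^*w^j=w_j(\ell^*Q)=w_j(E')=0 .
\]
Since $j\le r$, this contradicts $\ell^*w^r\ne0$.
\end{proof}

\subsection{Polynomial certificates on a fixed sphere}

A continuous map $A:S^r\to\R^{(r+1)\times n}$ with $A(-u)=A(u)$ and
$u\T A(u)=0$ is a sweep on $M=\PP^r$ with $\ell$ the identity. These maps form
a vector space. They suffice once $r$ is quadratic in $d$.

\begin{theorem}[Polynomial Duality]\label{thm:sphere}
Let $H,B_1,\dots,B_d\in\Sym^n$ and $r:=d^2+d$. Then
\[
\lambda_*=\sup_{A,\,y}\ \min_{u\in S^r}
\lambda_1\bigl(F(y(u))+A(u)\T A(u)\bigr),
\]
where $y:S^r\to Y$ and $A:S^r\to\R^{(r+1)\times n}$ range over the even
polynomial maps with $u\T A(u)=0$ on $S^r$.
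\end{theorem}

\begin{proof}
Lemma~\ref{lem:weak} gives the inequality $\ge$. For the converse, fix
$c<c'<\lambda_*$.

\emph{Step 1: a convex set of multipliers of bounded index.}
Apply Theorem~\ref{thm:main} with $c'$ in place of $c$, and let
$K\subset Y^\circ$ be the compact set of multipliers that it uses. By
Lemma~\ref{lem:weak}, every unit vector $x$ has $x\T F(y)x>c'$ for some
$y\in K$. For each $y\in K$, the form $F(y)-c'I$ is positive definite on a
subspace of codimension at most $d-1$.

By Carath\'eodory's theorem, each point $y$ of the convex hull of $K$ is a
convex combination of $d+1$ points of $K$. Intersecting their subspaces gives
$\lambda_{k+1}(F(y))>c'$ with $k:=d^2-1$. Choose a bounded open convex set
$D\supset K$ whose closure lies in $Y^\circ$ and still satisfies this
inequality.

Apply Lemma~\ref{lem:factor} on $\overline D$ with $d+k$ columns, and append
two zero columns to $U$. Now $U$ has $d+k+2=r+1$ columns. Define $J$ and $S$
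by \eqref{eq:JS} with $R=r+1$. Then $S$ has the form $\diag(S_0,I_2)$. By
\eqref{eq:congruence}, $S$ has at most $k$ nonpositive eigenvalues, and hence
at least three positive ones.

\emph{Step 2: homology of the positive set.}
For a continuous family $\Theta:D\to\Sym^m$, let
\[
\mathcal Z(\Theta):=\{(y,v)\in D\times S^{m-1}:v\T\Theta(y)v\le0\},
\]
and let $\mathcal O(\Theta)$ be its complement in $D\times S^{m-1}$. By (T1),
the projection $\mathcal O(\Theta)\to S^{m-1}$ is an isomorphism on integral
homology if and only if $\Ho^*_c(\mathcal Z(\Theta);\Z)=0$.

For $\Theta_1:=\diag(F-cI,I_{r+1})$, the fibers of this projection are
nonempty and convex. A partition of unity gives a section, and straight-line
homotopies show that the projection is a homotopy equivalence. Hence
$\Ho_c^*(\mathcal Z(\Theta_1);\Z)=0$.

By \eqref{eq:congruence}, $\mathcal Z(\Theta_1)$ is homeomorphic to
$\mathcal Z(\diag(J,S))$. On the latter set $u\ne0$. Shrinking $z$ to zero and
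normalizing is a deformation retraction onto $\mathcal Z(S)$. It is proper
because it does not change $y$. Therefore $\Ho_c^*(\mathcal Z(S);\Z)=0$, and
$\mathcal O(S)\to S^r$ is an isomorphism on integral homology.

\emph{Step 3: homotopy type of the positive set.}
Write $u=(u',u'')$ with $u''\in\R^2$. Any point or loop in the open manifold
$\mathcal O(S)$ can be perturbed off the submanifold $\{u''=0\}$, which has
codimension two. We can then shrink $u'$ to zero. Indeed,
$t^2(u')\T S_0u'+\|u''\|^2$ is affine in $t^2$ and is positive at $t=0$ and
$t=1$. After that, $y$ can be moved to a fixed $y_0\in D$. The fiber over
$y_0$ is homotopy equivalent to a sphere of dimension at least two. Hence
$\mathcal O(S)$ is connected and simply connected.

By Whitehead's theorem~\cite{Hatcher}, $\mathcal O(S)\to S^r$ is a homotopy
equivalence. It commutes with the free involution $u\mapsto-u$. The induced
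map $\mathcal O(S)/\{\pm1\}\to\PP^r$ is therefore an isomorphism on all
homotopy groups, and hence is a homotopy equivalence too.

\emph{Step 4: the certificate.}
A homotopy inverse is a map $(y,\ell):\PP^r\to D\times\PP^r$ such that $\ell$
is homotopic to the identity and $S(y)$ is positive on $\ell$. By
\eqref{eq:schur}, there is a continuous $A$ with range orthogonal to $\ell$
and $F(y)+A\T A\succ cI$. Since $\ell$ is homotopic to the identity, there is
an isometric bundle isomorphism $\ell^*Q\to Q$. Composing $A$ with it leaves
$A\T A$ unchanged.

Lifting to $S^r$ gives even continuous maps $y$ and $A$ with $u\T A(u)=0$.
Approximate both uniformly by even polynomials, and multiply the approximation
of $A$ on the left by $I-uu\T$. The strict matrix inequality and the condition
$y\in D$ persist.
\end{proof}

\section{A Rayleigh--Ritz bound without strong duality}\label{sec:ritz}

Theorem~\ref{thm:main} builds lower bounds from a few low eigenvectors of the
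Lagrangian matrices. We now show that low eigenvectors also give matching
upper bounds, even when they are known only approximately.

\begin{theorem}[Constrained Rayleigh--Ritz Theorem]\label{thm:ritz}
Let $V\subseteq\R^n$ be a subspace and let
$\varepsilon_1,\dots,\varepsilon_d\ge0$ satisfy
\[
\lambda_j(F(y)|_V)\le\lambda_j(F(y))+\varepsilon_j
\qquad\text{for all }y\in Y\text{ and }j=1,\dots,d.
\]
Then
\[
\lambda_*\le\lambda_*(V)\le\lambda_*+\varepsilon_1+\dots+\varepsilon_d .
\]
\end{theorem}

In particular, $\lambda_*(V)=\lambda_*$ if, for each $y\in Y$, the space $V$
contains some orthonormal set of $d$ lowest eigenvectors of $F(y)$. At a
multiple eigenvalue the choice is arbitrary, so $V$ need not contain a given
minimizer.

\subsection{A local form and its proof}

We prove a stronger statement in which only $d+1$ neighboring multipliers are
used at a time.

\begin{theorem}[Local Recovery]\label{thm:local}
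Let $Y$ be a $d$-dimensional polytope with a finite triangulation such that
$\|F(y)-F(y')\|\le h$ whenever $y$ and $y'$ lie in a common simplex. For each
vertex $y$, let $V_y$ be a subspace with
\[
\lambda_j(F(y)|_{V_y})\le\lambda_j(F(y))+\varepsilon_j,\qquad j=1,\dots,d,
\]
where $\varepsilon_j\ge0$. For a simplex $\sigma$, let $V_\sigma$ be the sum
of the spaces at its vertices. Then
\[
\min_\sigma\lambda_*(V_\sigma)\le
\lambda_*+\varepsilon_1+\dots+\varepsilon_d+dh .
\]
\end{theorem}

If each $V_y$ has dimension $d$, the problems on the left have order at most
$d(d+1)$. The spaces $V_y$ may be computed independently of one another, with
no matching of signs or eigenvalue branches.

The proof builds a chain map one dimension at a time. This technique is
familiar from fixed point theory for set-valued
maps~\cite{EilenbergMontgomery} and from approximate nerve
theorems~\cite{GovcSkraba}. Here the sets involved are not acyclic, and their
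homology in degree $k$ is controlled by the $(k+1)$st eigenvalue.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Choose a vertex $y_\sigma$ of each simplex $\sigma$, and define
\[
L_\sigma(t):=\{[x]\in\PP^{n-1}:x\T F(y_\sigma)x\le t\},\qquad
K_\sigma(t):=\{[x]\in L_\sigma(t):x\in V_\sigma\}.
\]
If $\tau$ is a face of $\sigma$, then $L_\tau(t)\subseteq L_\sigma(t+h)$ and
$K_\tau(t)\subseteq K_\sigma(t+h)$. Since $V_{y_\sigma}\subseteq V_\sigma$,
the hypothesis and Lemma~\ref{lem:sublevel}(i) give two facts.
\begin{itemize}
\item[(a)] The map $\Ho_k(K_\sigma(t))\to\Ho_k(L_\sigma(t))$ is always
injective.
\item[(b)] If $k<d$ and $\Ho_k(L_\sigma(t))\ne0$, this map is bijective at the
level $t+\varepsilon_{k+1}$.
\end{itemize}
For (b), note that $\lambda_{k+1}(F(y_\sigma))\le t$ implies
$\lambda_{k+1}(F(y_\sigma)|_{V_\sigma})\le t+\varepsilon_{k+1}$, so both
groups are $\Z_2$ at that level.

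\emph{Step 1: a chain map into the trial spaces.}
Let $x_*$ be a minimizer for $\lambda_*$, so that
$[x_*]\in L_\sigma(\lambda_*)$ for all $\sigma$. Put $\varepsilon_{d+1}:=0$
and
\[
t_k:=\lambda_*+\varepsilon_1+\dots+\varepsilon_{k+1}+kh,\qquad 0\le k\le d.
\]
For each $k$-simplex $\sigma$ we construct a singular $k$-chain $\Phi\sigma$
in $K_\sigma(t_k)$ and, if $k<d$, a $(k+1)$-chain $\Psi\sigma$ in
$L_\sigma(t_k)$. All chains are taken modulo two. They will satisfy
\begin{equation}\label{eq:chain}
\partial\Phi\sigma=\Phi\partial\sigma,\qquad
\partial\Psi\sigma=\begin{cases}\Phi\sigma+[x_*],&k=0,\\
\Phi\sigma+\Psi\partial\sigma,&0<k<d.\end{cases}
\end{equation}

For a vertex $\sigma$, fact (b) gives a point $\Phi\sigma\in K_\sigma(t_0)$.
The set $L_\sigma(t_0)$ is path connected, and we let $\Psi\sigma$ be a path
in it from this point to $[x_*]$.

Let $k\ge1$ and $t:=t_{k-1}+h$. The chain $\Phi\partial\sigma$ lies in
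$K_\sigma(t)$. By \eqref{eq:chain} it is the boundary of
$\Psi\partial\sigma$, which lies in $L_\sigma(t)$; for $k=1$ the two copies of
$[x_*]$ cancel. By (a), $\Phi\partial\sigma=\partial\beta$ for a chain $\beta$
in $K_\sigma(t)$. If $k=d$, put $\Phi\sigma:=\beta$.

If $k<d$, then $\zeta:=\beta+\Psi\partial\sigma$ is a $k$-cycle in
$L_\sigma(t)$. There is a cycle $\beta'$ in $K_\sigma(t_k)$ that is homologous
to $\zeta$ in $L_\sigma(t_k)$. Indeed, we take $\beta'=0$ if
$\Ho_k(L_\sigma(t))=0$, and use (b) otherwise. Put $\Phi\sigma:=\beta+\beta'$,
and choose $\Psi\sigma$ with $\partial\Psi\sigma=\zeta+\beta'$. Then
\eqref{eq:chain} holds.

\emph{Step 2: a degree argument.}
Suppose that $\lambda_*(V_\sigma)>t_d$ for every $\sigma$. Define
$b([x]):=(x\T B_ix)_{i=1}^d$. Let $N_\sigma$ be the convex cone of vectors
$\xi\in\R^d$ such that every point of $\sigma$ maximizes $\xi\T y$ over $Y$,
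and put $O_\sigma:=\R^d\setminus N_\sigma$. For a face $\tau$ of $\sigma$,
\[
O_\tau\subseteq O_\sigma\subseteq\R^d\setminus\{0\}.
\]
If $[x]\in K_\sigma(t_d)$ and $b([x])\in N_\sigma$, then
$\max_{y\in Y}x\T F(y)x=x\T F(y_\sigma)x\le t_d$, contrary to our assumption.
Hence the image chain $b_\#\Phi\sigma$ lies in $O_\sigma$.

Let $\sigma\subseteq\partial Y$. Then $N_\sigma$ contains a vector $\xi\ne0$,
and $-\xi\notin N_\sigma$ because $Y$ has interior points. The set $O_\sigma$
is star-shaped about $-\xi$. Indeed, if $(1-t)\eta-t\xi\in N_\sigma$ with
$0\le t<1$, then $\eta\in N_\sigma$. In particular, $O_\sigma$ is acyclic.

Fix $y_0\in Y^\circ$ and let $g(y):=y_0-y$ on $\partial Y$. Since
$g(y)\T(y_0-y)>0$, the map $g$ sends each boundary simplex $\sigma$ into
$O_\sigma$. On the triangulation of $\partial Y$, the chain maps $b_\#\Phi$
and $g_\#$ send vertices to points and are both carried by
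$\sigma\mapsto O_\sigma$. By the acyclic carrier
theorem~\cite[\S13]{Munkres}, they are chain homotopic in
$\R^d\setminus\{0\}$.

Let $[Y]$ be the sum of all $d$-simplices. It follows that $g_\#\partial[Y]$
is homologous to $b_\#\Phi\partial[Y]=\partial\,b_\#\Phi[Y]$, which is a
boundary in $\R^d\setminus\{0\}$. But
$g:\partial Y\to\R^d\setminus\{0\}$ is a homotopy equivalence, and
$\partial[Y]$ is nonzero in $\Ho_{d-1}(\partial Y)$. This contradiction proves
the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ritz}]
The first inequality is immediate. Let $c<\lambda_*(V)$. By compactness of the
unit sphere of $V$, there is a $d$-dimensional polytope $Y'\subseteq Y$ such
that $\max_{y\in Y'}x\T F(y)x>c$ for all unit $x\in V$. Replacing $Y$ by $Y'$
does not increase $\lambda_*$. Apply Theorem~\ref{thm:local} on $Y'$ with all
$V_y=V$, and let $h\to0$. This gives
$c\le\lambda_*+\varepsilon_1+\dots+\varepsilon_d$.
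\end{proof}

\subsection{Joint numerical ranges and sharpness}

For a nonzero subspace $V$, let
\[
W(V):=\{(x\T B_ix)_{i=1}^d:x\in V,\ \|x\|=1\}.
\]
The set $W(\R^n)$ is the real joint numerical range, which need not be convex.
The lowest eigenvectors of the matrices $B(y)=\sum_iy_iB_i$ determine its
convex hull. The $d$ lowest determine the set itself.

\begin{corollary}[Joint Numerical Range]
If $\dim V\ge d$, the Hausdorff distance between $W(V)$ and $W(\R^n)$ is at
most
\[
\sum_{j=1}^d\ \max_{\|y\|=1}
\bigl(\lambda_j(B(y)|_V)-\lambda_j(B(y))\bigr).
\]
\end{corollary}

\begin{proof}
Clearly $W(V)\subseteq W(\R^n)$. Given $\xi\in W(\R^n)$, apply
Theorem~\ref{thm:ritz} to $F(y)=B(y)-(\xi\T y)I$ on the unit ball $Y$. Then
$\lambda_*=0$, and $\lambda_*(V)$ is the distance from $\xi$ to $W(V)$. The
Ritz errors do not depend on $\xi$ and are positively homogeneous in $y$.
\end{proof}

\begin{proposition}[The Number of Eigenvalues Is Optimal]
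For every $d\ge2$ there are a problem with $d$ equality constraints and a
subspace $V$ such that $\lambda_j(F(y)|_V)=\lambda_j(F(y))$ for all
$y\in\R^d$ and all $j\le d-1$, while $\lambda_*(V)=1$ and $\lambda_*=0$.
\end{proposition}

\begin{proof}
Take $B(y)$ from \eqref{eq:arrow}, let $F(y):=\diag(B(y),1,-y_1)$, and let $V$
correspond to the first two blocks. As in \eqref{eq:example},
$\lambda_*(V)=1$. The sum of the first and last coordinate vectors satisfies
the constraints and has objective value zero. Since $H\succeq0$, we have
$\lambda_*=0$.

The eigenvalues of $B(y)$ are $\pm\|y\|$ together with $-y_1$, repeated $d-2$
times. Hence $\lambda_{d-1}(F(y)|_V)\le-y_1$. Adding one more eigenvalue equal
to $-y_1$ therefore leaves the lowest $d-1$ unchanged.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

A fixed penalty $A\T A$ gives an exact formula for an eigenvalue under linear
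constraints. We have shown that a moving penalty gives an exact formula under
any number $d$ of quadratic constraints. For $d\ge2$ it needs rank at most
$d-1$ and $2d-3$ parameters, independently of the order of the matrices. On
the primal side, the $d$ lowest Rit values of the Lagrangian matrices control
the error of every trial subspace.

Several questions remain. The optimal dimension of a sweep lies between $d-1$
and $2d-3$, and for $d\ge2$ we have determined it only when $d=2,3,5,9$. We do
not know whether the sphere in Theorem~\ref{thm:sphere} can have dimension
linear in $d$, and our proof gives no bound on the degrees of the polynomials.
Finally, the dual objective is concave in $y$ but not in $A$, and we make no
claim about the cost of optimizing it.

\end{document}
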